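\documentclass{article}
\usepackage{amsmath,amssymb}
\title{Apparent Singularities of Pfaffian Systems \\ and a Limit of the Holonomic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\QED{Q.E.D. \bigbreak}
\def\CC{{\bf C}}
\def\RR{{\bf R}}
\def\ZZ{{\bf Z}}
\def\FF{{\bf F}}

\begin{document}
\maketitle

We show that a holonomic function of rank $N$ in $d$ variables satisfies a
Pfaffian system of size $\max(N+1,d+2)$ without apparent singularities, and that
the dependence on $d$ is optimal up to a factor $4+o(1)$.
There are real algebraic functions of rank at most $\sqrt d+2$, and compact
domains free from their true singularities, on which every integrable Pfaffian
system of size less than $(1/4-o(1))d$ has a pole.
These domains are connected but not simply connected.
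We also give explicit functions of rank two, in a growing number of variables,
for which the necessary size is unbounded.

\section{Introduction}

The holonomic gradient descent of Nakayama, Nishiyama, Noro, Ohara, Sei, Takayama
and Takemura \cite{HGD} minimizes a holonomic function $f(z_1,\ldots,z_d)$
by solving a Pfaffian system along the search path.
It requires the search domain to avoid the singular locus of this system.
In their study of the Fisher-Bingham integral this requirement forced extra
constraints on the parameters, and they left the passage through the singular
locus as a problem.

A part of the singular locus belongs to the function.
The rest depends on the annihilating ideal and on the basis that we choose,
and one may hope to remove it by a better choice.
We ask how large the system must become when this part is removed.

Let us fix the terminology.
Put $R=\CC(z)\langle\partial_1,\ldots,\partial_d\rangle$ and denote its action on
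functions by $\bullet$.
The {\it rank} of $f$ is $N=\dim_{\CC(z)} R\bullet f$.
It is the smallest holonomic rank of an ideal annihilating $f$.
By a {\it Pfaffian system for $f$ of size $m$} we mean a system
\begin{equation}\label{eq:pf}
 \frac{\partial G}{\partial z_i}=P_iG,\qquad i=1,\ldots,d,
\end{equation}
with the following properties.
The $P_i$ are $m\times m$ matrices over $\CC(z)$.
The system is integrable, that is, the operators $\partial_i-P_i$ commute.
Finally, $f=\sum_j c_jG_j$ for some local solution $G$ and some $c_j\in\CC(z)$.
The definition covers the systems obtained in \cite{HGD} from any annihilating
holonomic ideal and any Gr\"obner basis, together with all their gauge
transformations.
The {\it singular locus} of (\ref{eq:pf}) is the set of poles of the $P_i$.

The {\it true singular locus} $\Sigma(f)$ is the set of points of $\CC^d$ at which
${\rm Ann}_R f$ does not have $N$ linearly independent holomorphic solutions.
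A point of the singular locus outside $\Sigma(f)$ is called an
{\it apparent singularity}.

When $d=1$, a gauge transformation removes all apparent singularities without
changing the size; an algorithm is given by Barkatou and Maddah \cite{BM}.
For a related analytic result in dimension two, see Kita \cite{Kita}.
For general $d$, Chen, Kauers, Li and Zhang \cite[Theorem 4.6]{CKLZ} remove an
apparent singularity at one given point by passing to an ideal of higher rank.
We treat all apparent singularities at once.
To our knowledge, no lower bound larger than the rank was known for this
problem on $\CC^d$.

In Section \ref{sec:upper}, we show that the size $\max(N+1,d+2)$ always suffices.
In Section \ref{sec:axes}, we show that no function of $N$ alone suffices, already
for $N=2$, even if we may switch among several systems of bounded total size.
In Section \ref{sec:linear}, we prove the lower bound $(1/4-o(1))d$ for certain
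real functions of rank at most $\sqrt d+2$.
In Section \ref{sec:hgd}, we return to the holonomic gradient descent.
The theorems that we quote are stated in the Appendix.

The upper bound is a short application of theorems of Hilbert and Bass.
The use of topology to obtain projective modules which are not free, or which need
many generators, is due to Swan \cite{Swan}.
The use of Steenrod operations for stably free modules is due to Raynaud
\cite{Raynaud}.
Our task is to realize obstructions of this kind by holonomic functions of small
rank on an affine space, and to show that they persist when further unknown
functions are added to the system.

\section{Pfaffian Systems without Apparent Singularities}\label{sec:upper}

We first describe the module of derivatives of $f$ outside $\Sigma(f)$.

\begin{lemma}\label{lem:proj}
Let $f\ne0$ be a holonomic function of rank $N$.
There is a polynomial $q\ne 0$ such that $\Sigma(f)=\{q=0\}$.
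Put $A=\CC[z,1/q]$.
Then $M=A\langle\partial_1,\ldots,\partial_d\rangle\bullet f$ is a finitely
generated projective $A$-module of rank $N$.
\end{lemma}

{\it Proof}\/.
Let $a\notin\Sigma(f)$ and let $h_1,\ldots,h_N$ be independent solutions at $a$.
Their Taylor series are independent, so there are monomials $s_1,\ldots,s_N$ in
$\partial$ such that $W=(s_i\bullet h_j)$ is invertible at $a$.
A linear relation among the $s_i\bullet f$ over $\CC(z)$ would hold for every
$h_j$. Hence the $s_i\bullet f$ form a basis of $R\bullet f$.
The coordinates of $\partial^\alpha\bullet f$ in this basis are
$(\partial^\alpha\bullet h_j)_j\,W^{-1}$, and so they have no pole at $a$.

Let $q_a$, with $q_a(a)\ne0$, be a common denominator of the coordinates of $f$ and
of all $\partial_l s_i\bullet f$.
Then $\CC[z,1/q_a]\langle\partial\rangle\bullet f$ is free over $\CC[z,1/q_a]$ with
the basis $s_i\bullet f$.
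The Pfaffian system of this basis gives $N$ independent holomorphic solutions of
${\rm Ann}_Rf$ wherever $q_a\ne0$.
Thus $\Sigma(f)$ is Zariski closed, and it does not contain a generic point.

Suppose that $\Sigma(f)$ has a component of codimension at least two.
The complement of $\Sigma(f)$ in a small ball around a general point of this
component is simply connected.
The solutions are single valued there and extend to the ball, which is a
contradiction.
Hence $\Sigma(f)=\{q=0\}$ for some $q$.
Finitely many of the sets $\{q_a\ne0\}$ cover $\{q\ne0\}$, and $M$ is free of rank
$N$ on each of them.
\QED

\begin{theorem}\label{th:upper}
A holonomic function $f\ne0$ of rank $N$ in $d$ variables is the first component of
a solution of a Pfaffian system of size $\max(N+1,d+2)$ which has no apparent
singularity.
If $f$ is real valued, the system can be taken with real coefficients.
\end{theorem}

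{\it Proof}\/.
Put $r=\max(0,d+1-N)$.
The projective module $M\oplus A^r$ has rank greater than $d$, so it is free by
Fact A in the Appendix.
The element $(f,0,1)$, followed by a basis of $M\oplus A^r$, is a basis of
$M\oplus A^r\oplus A$.
The commuting operators $\partial_i$ act on this module componentwise.
Their matrices in our basis have entries in $A$ and define an integrable system.
The projection to $M$ commutes with the $\partial_i$.
Hence the images of the basis elements form a solution, and its first component
is $f$.

If $f$ is real valued, ${\rm Ann}_Rf$ is defined over $\RR$ and $q$ can be taken
real.
The module $\RR[z,1/q]\langle\partial\rangle\bullet f$ has the complexification $M$.
It is therefore finitely generated and projective, and the same argument applies.
\QED

\begin{remark}\label{rem:box}\rm
The size $N$ suffices on a simply connected compact polyhedron
$E\subset\RR^d\setminus\Sigma(f)$, for example on a box.
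Indeed, the solutions $h_1,\ldots,h_N$ are single valued on $E$.
If the $\ell_i\bullet f$ generate $M$, the matrix $W=(\ell_i\bullet h_j)$ has rank $N$
on $E$.
Let $T$ be a polynomial matrix close to $(W^*W)^{-1}W^*$ on $E$.
The system satisfied by $T(\ell_i\bullet f)_i$ has the fundamental matrix $TW$,
which is invertible on $E$.
Thus a lower bound has to use the monodromy.
\end{remark}

\section{Principal Axes on a Plane}\label{sec:axes}

All our examples are algebraic functions.
We will use the fact that the inclusion of a nonempty Zariski open subset of
$\CC^d$ into another one is surjective on fundamental groups.

\begin{lemma}\label{lem:alg}
Let $f$ be an algebraic function, all of whose branches are locally holomorphic on
a nonempty Zariski open set $U\subset\CC^d$.
Let ${\cal V}_f$ be the local system on $U$ spanned over $\CC$ by the branches.
\begin{enumerate}
\item The rank of $f$ equals the rank of ${\cal V}_f$, and
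$U\cap\Sigma(f)=\emptyset$.
\item Let $Z$ be the singular locus of a Pfaffian system for $f$.
On $U\setminus Z$, the local system ${\cal V}_f$ is a subquotient of the local
system of its solutions.
\end{enumerate}
\end{lemma}

{\it Proof}\/.
Let $h_1,\ldots,h_n$ be a local basis of ${\cal V}_f$.
It is annihilated by ${\rm Ann}_Rf$, so $n\le N$.
Choose monomials $s_1,\ldots,s_n$ in $\partial$ such that $W=(s_i\bullet h_j)$ has a
nonzero determinant.
The vector $(\partial^\alpha\bullet h_j)_j\,W^{-1}$ is algebraic and invariant under
the monodromy, hence rational.
Therefore the $s_i\bullet f$ span $R\bullet f$, and $N\le n$. This proves (1).

For (2), write $f=\sum c_jG_j$.
The analytic continuations of $G$ in $U\setminus Z$ span a local subsystem of the
solutions, and $G\mapsto\sum c_jG_j$ maps it onto ${\cal V}_f$.
\QED

Let $k\ge3$.
We take as variables the entries of a symmetric $k\times k$ matrix $x$ and of a
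$(k-2)\times k$ matrix $y$.
Consider the conditions
\begin{equation}\label{eq:axes}
 yv=0,\qquad xv-sv\in{\rm Im}\,y^T,\qquad v^Tv=1
\end{equation}
on $v\in\CC^k$ and $s\in\CC$.
They say that $v$ is a unit principal axis of the quadratic form $x$ restricted to
the plane ${\rm Ker}\,y$.
We denote by $f_k(x,y)$ the first coordinate of $v$.

Let $U$ be the set where $yy^T$ is invertible and the restricted form has two
distinct eigenvalues.
On $U$ there are four solutions $\pm v,\pm v'$, and they are locally holomorphic.
On the slice $y=(0\ I_{k-2})$, a loop around a simple zero of
$(x_{11}-x_{22})^2+4x_{12}^2$ exchanges the two axes.
Their first coordinates on this slice are $\cos\theta$ and $-\sin\theta$, where the
angle $\theta$ is not constant.
By Lemma \ref{lem:alg}, the rank of $f_k$ is two for every $k$.

Write $g\in SO(k)$ by its columns as $g=(v,v',w_1,\ldots,w_{k-2})$.
Let $E_k$ be the image of the map
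$$ g\longmapsto (x,y)=\bigl(vv^T,\ (w_1,\ldots,w_{k-2})^T\bigr). $$
It is a compact connected set of real points of $U$, so it does not meet
$\Sigma(f_k)$.
The map identifies $E_k$ with $SO(k)/\langle\iota\rangle$, where $\iota$ changes the
signs of $v$ and $v'$.
We call a map $F$ on $SO(k)$ {\it odd} if $F(\iota g)=-F(g)$.
The branches of $f_k$ become single valued and odd on $SO(k)$.

\begin{example}\rm
Let $k=3$.
Then $(x,y)$ is the parameter of the Fisher-Bingham distribution on $S^2$, and
$v,v'$ are the major and minor axes in Kent's submodel \cite{Kent}.
We claim that every Pfaffian system for $f_3$ of size two with real coefficients
has a pole on $E_3$.

Otherwise, its local system of solutions is isomorphic to ${\cal V}_{f_3}$ by
Lemma \ref{lem:alg}.
A nonzero real solution is then an odd map $G:SO(3)\to\RR^2\setminus\{0\}$.
The rotation of $(v,v')$ about $w_1$ is a loop, on which $\iota$ acts as the half
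turn.
Hence $G$ has an odd winding number on this loop.
This is impossible, because $\pi_1(SO(3))$ is finite.
\end{example}

For large $k$, neither complex coefficients nor a bounded number of additional
unknowns can remove the poles.

\begin{theorem}\label{th:two}
For every $m$ there is $k_0$ such that the following holds for $k\ge k_0$.
If finitely many Pfaffian systems for the rank two function $f_k$ have total size at
most $m$, then their singular loci have a common point on $E_k$.
In particular, every Pfaffian system for $f_k$ of size at most $m$ has a real
apparent singularity.
\end{theorem}

The theorem rests on a statement of Borsuk-Ulam type, which we prove afterwards.

\begin{lemma}\label{lem:BU}
For every $n$ there is $k_0$ such that no continuous odd map $SO(k)\to S^n$ exists
for $k\ge k_0$.
\end{lemma}

{\it Proof of Theorem \ref{th:two}}\/.
Let $m_\nu$ be the sizes of the systems, and let $O_\nu\subset E_k$ be the open set
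on which the $\nu$-th system has no pole.
Suppose that the $O_\nu$ cover $E_k$.
Let $V$ be the vector bundle on $E_k$ associated with ${\cal V}_{f_k}$.
For $g\in SO(k)$, the branch of $f_k$ determined by the first column of $g$ is a
nonzero vector $e(g)$ in the fiber of $V$ at the image of $g$.
It depends continuously on $g$, and $e(\iota g)=-e(g)$.

The bundle associated with the solutions of the $\nu$-th system is trivialized by
evaluation.
By Lemma \ref{lem:alg}, $V|_{O_\nu}$ is a subquotient of $O_\nu\times\CC^{m_\nu}$.
Taking orthogonal complements, we obtain a continuous map
$j_\nu:V|_{O_\nu}\to\CC^{m_\nu}$ which is linear and injective on each fiber.
Let $\{\psi_\nu\}$ be a partition of unity subordinate to $\{O_\nu\}$.
Then $g\mapsto(\psi_\nu\, j_\nu(e(g)))_\nu$ is an odd map from $SO(k)$ to
$\CC^m\setminus\{0\}$.
For large $k$, this contradicts Lemma \ref{lem:BU} with $n=2m-1$.
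\QED

{\it Proof of Lemma \ref{lem:BU}}\/.
We may assume $n\ge2$.
The inclusions $SO(k)\subset SO(k+1)$ commute with $\iota$.
Hence, if the lemma fails, there is an odd map for every $k\ge3$.
Put $C=\ZZ/2$ and replace spaces by their singular simplicial sets.
Let $\widehat S=\varprojlim S_j$ be the $2$-completion of $S^n$, with the tower of
Fact C.
By functoriality, the antipodal action of $C$ extends to the tower.

Let $T_k$ be the space of $C$-equivariant maps $SO(k)\to S_k$.
It is nonempty by assumption.
It has finitely many components by obstruction theory, because $SO(k)$ is a finite
free $C$-complex and $S_k$ is connected with finite homotopy groups.
Since the action on $SO(k+1)$ is free, the maps $T_{k+1}\to T_k$ are fibrations.
An inverse system of nonempty finite sets has a nonempty limit, so we can choose
compatible components of the $T_k$.
By lifting paths, we can choose compatible points in them.
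These points define an equivariant map $SO\to\widehat S$, where $SO=\bigcup_k SO(k)$.

By Bott periodicity, $SO$ is a connected infinite loop space, and
$\pi_1(SO)=\ZZ/2$.
By Fact D, the inclusion of the constant maps
$\widehat S\to{\rm Map}(SO,\widehat S)$ is a weak equivalence.
It is $C$-equivariant, so it induces a weak equivalence of homotopy fixed point
spaces.
We have just found a fixed point in its target.
Thus $\widehat S$ has a homotopy fixed point, that is, the fibration
$EC\times_C\widehat S\to BC$ has a section.
It follows that $H^*(BC;\FF_2)$ injects into $H^*(EC\times_C\widehat S;\FF_2)$.
The latter is $H^*(\RR P^n;\FF_2)$, because $S^n\to\widehat S$ is an equivariant
mod $2$ homology equivalence.
This is impossible, since $H^*(BC;\FF_2)$ has infinite dimension.
\QED

\section{A Lower Bound Linear in the Number of Variables}\label{sec:linear}

Theorem \ref{th:two} gives no rate of growth, and $f_k$ is determined on $E_k$ only
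up to sign.
We now allow the rank to grow.
We obtain a single valued real target function, together with a lower bound of the
same order as the bound in Theorem \ref{th:upper}.

\begin{theorem}\label{th:linear}
Let $p$ be an odd prime and let $d\ge4(p-1)^2+1$.
There are a compact connected polyhedron $E\subset\RR^d$, equal to the closure of
its interior, and an algebraic function $f(z_1,\ldots,z_d)$ with the following
properties.
\begin{enumerate}
\item A branch of $f$ is single valued, real valued and analytic on $E$.
\item The rank of $f$ is at most $2p$, and $E\cap\Sigma(f)=\emptyset$.
\item Every Pfaffian system for $f$ without a pole on $E$ has size at least
$(p-1)^2$.
\end{enumerate}
\end{theorem}

We first construct $E$.
Put $k=(p-1)^2$ and $\zeta=\exp(2\pi\sqrt{-1}/p)$, and let $\gamma$ be a primitive
root modulo $p$.
Write an element of $SU(k)$ by its columns as
$(v_0,v_1,\ldots,v_{p-1},w_1,\ldots,w_{k-p})$.
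Define two transformations of $SU(k)\times\RR$, which fix $v_0$ and all $w_i$, by
\begin{align*}
 \sigma&:(v_1,\ldots,v_{p-1};t)\longmapsto
   (\zeta^{\gamma}v_1,\zeta^{\gamma^2}v_2,\ldots,\zeta^{\gamma^{p-1}}v_{p-1};\,t),\\
 \tau&:(v_1,\ldots,v_{p-1};t)\longmapsto(v_2,\ldots,v_{p-1},-v_1;\,t+1).
\end{align*}
They preserve the determinant, because $\sum_j\gamma^j\equiv0\pmod p$ and $p-1$ is
even.
We have
\begin{equation}\label{eq:rel}
 \sigma^p=1,\qquad \tau\sigma\tau^{-1}=\sigma^\gamma .
\end{equation}
The group $\Gamma=\ZZ/p\rtimes\ZZ$ generated by them acts freely and properly, and
the quotient is a closed smooth manifold.

Triangulate the quotient and let $X$ be its $2k$-skeleton.
The inverse image $\widetilde X$ of $X$ is the $2k$-skeleton of $SU(k)\times\RR$.
It is simply connected, so $\pi_1(X)=\Gamma$.
Since $d\ge4k+1$, we can embed $X$ piecewise linearly in $\RR^d$.
Let $E$ be a regular neighborhood of $X$.
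It is a compact connected $d$-manifold with boundary, and it deformation retracts
onto $X$.

The theorem follows from two lemmas.
The first supplies the function and the second supplies the obstruction.

\begin{lemma}\label{lem:real}
There is an algebraic function $f$ which satisfies (1) and (2) of Theorem
\ref{th:linear}, all of whose branches are holomorphic at the points of $E$, and such
that $\sigma\in\pi_1(E)$ acts nontrivially on ${\cal V}_f$.
\end{lemma}

\begin{lemma}\label{lem:steenrod}
Let $D$ be a diagonal $m\times m$ matrix with $D^p=I$, in which every primitive $p$-th
root of unity occurs exactly $r$ times.
Assume that $p$ does not divide $r$.
If there is a continuous map $\Psi:\widetilde X\to GL_m(\CC)$ with
$\Psi(\sigma\xi)=\Psi(\xi)D$, then $m\ge k$.
\end{lemma}

{\it Proof of Theorem \ref{th:linear}}\/.
Take $f$ from Lemma \ref{lem:real}.
Suppose that a Pfaffian system for $f$ of size $m<k$ has no pole on $E$.
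By integrability, its fundamental matrix is a continuous map
$\Psi:\widetilde X\to GL_m(\CC)$, and each element of $\Gamma$ multiplies $\Psi$ on the
right by a monodromy matrix.
Let $D$ be the matrix of $\sigma$.
Lemmas \ref{lem:alg} and \ref{lem:real} show that $D\ne I$.

By (\ref{eq:rel}), we have $D^p=I$, and $D$ is conjugate to $D^\gamma$.
Hence we may assume that $D$ is diagonal, and all primitive $p$-th roots of unity
occur in it with the same multiplicity $r\ge1$.
From $r(p-1)\le m<(p-1)^2$ we get $r<p$.
Lemma \ref{lem:steenrod} now gives $m\ge k$, which is a contradiction.
\QED

{\it Proof of Lemma \ref{lem:real}}\/.
We generalize the eigenvalue problem (\ref{eq:axes}).
Let ${\cal P}$ be the complex vector space of quadruples $(x,y,y',\varphi)$, where
$x,y,y'$ are matrices of sizes $k\times k$, $(k-p)\times k$, $k\times(k-p)$, and
$\varphi$ is a form of degree $2p$ on $\CC^k$.
Consider
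\begin{equation}\label{eq:gen}
 yv=0,\qquad xv-sv\in{\rm Im}\,y',\qquad\varphi(v)=1 .
\end{equation}
If $yy'$ is invertible, then $x$ followed by the projection along ${\rm Im}\,y'$ is an
endomorphism of the $p$-dimensional space ${\rm Ker}\,y$.
Let ${\cal P}^\circ$ be the Zariski open set where $yy'$ is invertible, this
endomorphism has distinct eigenvalues, and $\varphi$ vanishes on none of its
eigenvectors.
Over ${\cal P}^\circ$, the solutions $v$ of (\ref{eq:gen}) form an unramified algebraic
covering.
They lie on $p$ independent lines, and two solutions on the same line differ by a
$2p$-th root of unity.
Hence their linear combinations with constant coefficients form a local system
${\cal L}$ of rank $p$ on ${\cal P}^\circ$.

{\it Step 1: a continuous family.}
Put $s_0=0$ and $s_j=\exp(2\pi\sqrt{-1}\,(j+t)/(p-1))$ for $1\le j\le p-1$.
To a point of $SU(k)\times\RR$ we assign
$$ x=\sum_{j=0}^{p-1}s_jv_jv_j^*,\qquad y'=(w_1,\ldots,w_{k-p}),\qquad y=y'^*,\qquad
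   \varphi(v)=\sum_{j=0}^{p-1}(v_j^*v)^{2p}. $$
This quadruple lies in ${\cal P}^\circ$, and the solutions of (\ref{eq:gen}) are the
vectors $\eta v_j$ with $\eta^{2p}=1$.
The quadruple is invariant under $\sigma$ and $\tau$.
Using the retraction $E\to X$, we obtain a continuous map
$\Phi_0:E\to{\cal P}^\circ$.
The solution $v_0$ is single valued on $E$, and $\sigma$ acts nontrivially on
$\Phi_0^*{\cal L}$.

{\it Step 2: an irreducible family.}
Denote the coordinates of $\CC^k$ by $a_1,\ldots,a_k$.
Define a polynomial map $\Phi_1:\CC\to{\cal P}$ of the variable $z_1$ by
$y=(0\ I_{k-p})$, $y'=y^T$ and
$$ xa=(a_2,\ldots,a_p,z_1a_1,0,\ldots,0)^T,\qquad \varphi(a)=a_1^{2p-1}(a_1-a_2). $$
For $z_1\ne0,1$, it takes values in ${\cal P}^\circ$, and the solutions are
$$ (1-s)^{-1/(2p)}\,(1,s,\ldots,s^{p-1},0,\ldots,0)^T,\qquad s^p=z_1 . $$
Choose one solution on each of the $p$ lines.
A loop around $z_1=1$ multiplies one of them by a root of unity different from $1$
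and fixes the others.
A loop around $z_1=0$ permutes the lines cyclically.
By applying conjugates of the first loop, we see that a nonzero invariant subspace
contains one of the lines, and then it contains all of them.
Thus $\Phi_1^*{\cal L}$ is irreducible.

{\it Step 3: approximation.}
Choose $b\in\RR$ such that the hyperplane $z_d=b$ does not meet $E$.
By the Weierstrass theorem, there is a polynomial map $Q:\CC^d\to{\cal P}$ as close as
we wish to $(\Phi_0(z)-\Phi_1(z_1))/(z_d-b)$ on $E$.
Put
$$ \Phi(z)=\Phi_1(z_1)+(z_d-b)Q(z),\qquad U=\Phi^{-1}({\cal P}^\circ). $$
We take $Q$ so close that the segment from $\Phi_0(z)$ to $\Phi(z)$ lies in
${\cal P}^\circ$ for all $z\in E$.
Then $E\subset U$, and $\Phi|_E$ is homotopic to $\Phi_0$ in ${\cal P}^\circ$.
By Step 1, $\Phi^*{\cal L}$ has a nonzero single valued section on $E$, and $\sigma$
acts nontrivially on $\Phi^*{\cal L}$.

Since $\Phi=\Phi_1$ on the hyperplane, $\Phi^*{\cal L}$ is irreducible on $U$ by
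Step 2.
Taking the first coordinate maps $\Phi^*{\cal L}$ to the sheaf of holomorphic
functions.
This map is nonzero by Step 2, so it is injective.
Let $h$ be the image of the single valued section.
Then $h$ is a nonzero algebraic function, it is single valued near $E$, and
${\cal V}_h\cong\Phi^*{\cal L}$.

{\it Step 4: the real part.}
Put $\bar h(z)=\overline{h(\bar z)}$ and $f=h+\bar h$.
After multiplying $h$ by $\sqrt{-1}$ if necessary, we have $f\ne0$.
This branch of $f$ is single valued and real on $E$.
All branches of $f$ are locally holomorphic on the intersection of $U$ with its complex
conjugate, which contains $E$.
On this intersection, ${\cal V}_f$ is a nonzero subsystem of
${\cal V}_h+{\cal V}_{\bar h}$, and both summands are irreducible of rank $p$.
Hence ${\cal V}_f$ has rank at most $2p$ and contains a copy of one of them.
The conjugation fixes $E$ pointwise, so $\sigma$ acts nontrivially on both summands,
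and therefore on ${\cal V}_f$.
Lemma \ref{lem:alg} gives the property (2).
\QED

{\it Proof of Lemma \ref{lem:steenrod}}\/.
We use cohomology with coefficients in $\FF_p$.
Let $\alpha_j$ and $\beta_j$ be the generators of degree $2j-1$ in Fact B for $SU(k)$
and for $GL_m(\CC)$, respectively.
The projection $\widetilde X\to SU(k)$ is $\sigma$-equivariant and induces an
isomorphism of cohomology in degrees less than $2k$.
We regard the $\alpha_j$ as classes on $\widetilde X$.
In particular, $\alpha_k$ is not decomposable, that is, it is not a sum of products
of classes of positive degree.

Put $C=\langle\sigma\rangle$.
Let $u\in H^2(BC)$ be the first Chern class of the character $\sigma\mapsto\zeta$.
All powers of $u$ are nonzero.
The element $\sigma$ acts on $SU(k)$ by the right multiplication by a diagonal matrix,
in which every primitive $p$-th root of unity occurs once.
This representation of $C$ has the total Chern class
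$$ \prod_{a=1}^{p-1}(1+au)=1-u^{p-1}. $$
The representation given by $D$ has the total Chern class $(1-u^{p-1})^r$.

Consider the Serre spectral sequence of
$\widetilde X\to EC\times_C\widetilde X\to BC$.
The group $C$ acts trivially on the cohomology of the fiber in degrees less than $2k$,
because $SU(k)$ is connected.
By Fact B, the $\alpha_j$ with $j<p-1$ transgress to zero, and $\alpha_{p-1}$
transgresses to $-u^{p-1}$.
Thus all rows of fiber degree less than $2p-3$ consist of permanent cycles, and so do
the decomposable classes of degree $2p-3$.
It follows that the transgression is a linear map
$$ H^{2p-3}(\widetilde X)\longrightarrow H^{2p-2}(BC) $$
which is defined everywhere and has no indeterminacy.
It vanishes on decomposable classes and sends $\alpha_{p-1}$ to $-u^{p-1}$.

Since $\Psi$ is equivariant, $\Psi^*\beta_{p-1}$ transgresses to the $(p-1)$-th Chern
class of $D$, which is $-ru^{p-1}$.
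Therefore
\begin{equation}\label{eq:low}
 \Psi^*\beta_{p-1}\equiv r\,\alpha_{p-1}\qquad\text{modulo decomposable classes}.
\end{equation}
We apply the Steenrod operation ${\rm P}^{p-2}$ to (\ref{eq:low}).
It preserves decomposable classes by the Cartan formula.
Since $(p-1)+(p-2)(p-1)=k$, Fact B gives ${\rm P}^{p-2}\alpha_{p-1}=\alpha_k$ and
${\rm P}^{p-2}\beta_{p-1}=\beta_k$.
Hence $\Psi^*\beta_k\equiv r\alpha_k$ modulo decomposable classes.
As $r\ne0$ in $\FF_p$, we conclude that $\beta_k\ne0$. This means $m\ge k$.
\QED

\section{Consequences for the Holonomic Gradient Descent}\label{sec:hgd}

Let $d\ge17$, and let $p$ be the largest prime with $4(p-1)^2+1\le d$.
Then $2p\le\sqrt d+2$, and $(p-1)^2=(1/4-o(1))d$ by the prime number theorem.
Let $f$ and $E$ be as in Theorem \ref{th:linear}, and let $m$ be the least size of a
Pfaffian system for $f$ which admits $E$ as a search domain.
Theorems \ref{th:upper} and \ref{th:linear} give
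$$ \Bigl(\frac14-o(1)\Bigr)d\ \le\ m\ \le\ d+2, $$
although the rank of $f$ is at most $\sqrt d+2$.
The same bounds hold for the least size of a system without apparent singularities.

In particular, suppose that we run Algorithm 1 of \cite{HGD} for this $f$ with an
annihilating ideal of holonomic rank less than $(p-1)^2$.
Then the singular locus meets $E$ for every term order and after every change of
basis, although no solution of ${\rm Ann}_Rf$ is singular on $E$.
Theorem \ref{th:two} shows that changing the system during the descent does not lead
to a bound on the total size in terms of the rank either.

These results concern the method for general holonomic functions.
We do not claim that the Fisher-Bingham integral itself has such an obstruction.
We also do not claim that the unavoidable poles disconnect the domain.
By Remark \ref{rem:box}, the obstruction does not occur on a box free from true
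singularities.

Two questions remain.
The first is the rate of growth in Theorem \ref{th:two}: we do not know whether
functions of bounded rank can require a size linear in $d$.
The second is the best constant between $1/4$ and $1$ in the bounds above.

\section{Appendix: Facts from Algebra and Topology}

We collect here the theorems quoted in the proofs.

\medbreak\noindent
{\bf Fact A.}
Let $K$ be a field and $A=K[z_1,\ldots,z_d,1/q]$.
Every finitely generated projective $A$-module of rank greater than $d$ is free.

Indeed, by Hilbert's syzygy theorem and localization, such a module has a finite free
resolution, so it is stably free.
By the cancellation theorem of Bass \cite{Bass}, a stably free module over a
commutative Noetherian ring is free if its rank exceeds the dimension of the ring.

\medbreak\noindent
{\bf Fact B} (Borel and Serre \cite{BS}).
Let $p$ be an odd prime.
The ring $H^*(GL_m(\CC);\FF_p)=H^*(U(m);\FF_p)$ is an exterior algebra on classes
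$\beta_1,\ldots,\beta_m$, where $\beta_j$ has degree $2j-1$.
In a principal bundle, $\beta_j$ transgresses to the $j$-th Chern class.
The Steenrod operations are given by
$$ {\rm P}^i\beta_j=\binom{j-1}{i}\beta_{j+i(p-1)}, $$
where $\beta_l=0$ for $l>m$.
The same statements hold for $SU(m)$, with $\beta_1$ omitted.

We apply this to the bundle $EC\times_C GL_m(\CC)\to BC$ of a representation of $C$.
Our representations are self-dual, so the choice between left and right actions does
not affect their Chern classes.

\medbreak\noindent
{\bf Fact C} (Bousfield and Kan \cite{BK}).
A simplicial set $S$ has a functorial tower of fibrations of Kan complexes
$\cdots\to S_1\to S_0$, with compatible maps $S\to S_j$.
Its limit $\widehat S$ is the $2$-completion of $S$.
If $S$ has the homotopy type of a simply connected finite complex, then each $S_j$ is
connected and has finite homotopy groups, and $S\to\widehat S$ is a mod $2$ homology
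equivalence.

\medbreak\noindent
{\bf Fact D} (McGibbon \cite{McG}).
Let $Y$ be a connected infinite loop space whose fundamental group is torsion, and let
$S$ be a simply connected finite complex.
Then the space of pointed maps from $Y$ to $\widehat S$ is weakly contractible.

In \cite{McG} this is expressed by Neisendorfer's localization functor, which sends
$S$ to $\widehat S$ and $Y$ to a contractible space.
It relies on Miller's proof of the Sullivan conjecture \cite{Miller}.
Facts C and D are used only for Theorem \ref{th:two}.

\end{document}
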